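\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\HS}{\mathrm{H}}
\newcommand{\TR}{T^{\mathrm{R}}}
\DeclareMathOperator{\Ber}{Ber}

\title{Independent decisions suffice: asymptotically optimal thresholds\\ for count-based partition selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

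\begin{document}
\maketitle

\begin{abstract}
The optimal mechanism for private partition selection is known when each user holds one partition. When users hold up to $k>1$ partitions, no mechanism is best on every dataset. We study instead the release probability that can be \emph{guaranteed} at a given count. Our results cover all mechanisms, however correlated, whose input is the vector of per-partition totals over an infinite universe.

We first show that any such mechanism can be replaced by one that treats partitions independently given a public random seed, with no loss in privacy or in worst-case per-partition utility. This holds for every GROUP BY task with countably many input values and finitely many outputs per partition. We then prove that the R\'enyi primitive of Harrison and Manurangsi, with an evenly divided budget and a suitable order, has a release threshold within a factor $1+o(1)$ of the best $(\eps,\delta)$-DP mechanism. Here $\eps$ and the target probability $p\in(0,1)$ are fixed, $\delta\to0$, and $\log k=o(\log(1/\delta))$. For constant $k$ the optimal threshold is $(c_k+o(1))\log(1/\delta)/\eps$ with an explicit $c_k$. Finally, we show that this primitive and its weighted version SNAPS, with constant-factor larger privacy parameters, dominate the guaranteed release curves of all mechanisms at once. This holds in the same regime, up to a vanishing additive error and, for SNAPS, on its grid of weights.
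\end{abstract}

\section{Introduction}

A GROUP BY query that satisfies differential privacy (DP) \cite{DMNS06} must decide which keys, or partitions, to publish. The possible partitions are often arbitrary strings, and only partitions that occur in the data may be output. When each user holds one partition, the optimal rule was found by Desfontaines et al.~\cite{DVGM22}. Harrison and Manurangsi \cite{HM26} found its counterpart $\pi^*$ for approximate R\'enyi differential privacy (RDP), which can be run under composition when a user holds $k$ partitions.

This recipe makes three choices. It decides on each partition independently, it divides the budget in advance, and it measures privacy by a R\'enyi divergence of a single order. Any of them could waste utility. It is not even clear what to compare against, since for $k>1$ there is in general no mechanism that maximizes the expected output size on all datasets \cite{DKK25,HM26}.

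The obstruction comes from mechanisms tailored to particular datasets. A query engine, on the other hand, makes a promise of the form ``a partition with $n$ users is released with probability at least $p$'', whatever the other counts are. We ask for the strongest promise of this kind that any mechanism can make. For small $\delta$, we find that to first order none of the three choices costs anything.

\subsection{Related work}

Thresholding noisy counts goes back to \cite{KKMN09}. With the usual calibrations, for fixed $k$ and $\eps$ and $\delta\to0$, Laplace noise needs a threshold of about $k\log(1/\delta)/\eps$ and Gaussian noise about $2\sqrt{k}\log(1/\delta)/\eps$. The bounded noise of Dagan and Kur \cite{DK20} gives $O(\sqrt{k\log(1/\delta)}/\eps)$ when $k$ is large enough in terms of $\delta$. They also show that a restriction of this kind is needed for i.i.d.\ unimodal bounded noise. On a small universe, correlating the noise is known to help \cite{HT10,SU16}. To our knowledge, the leading constant of the optimal threshold in our model was known only for $k=1$.

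Another line of work chooses each user's weights adaptively before thresholding \cite{GGK20,CCEZ25}. The SNAPS mechanism of \cite{HM26} improves the last step of these algorithms empirically, without an optimality guarantee. Dick et al.~\cite{DKK25} bound the worst-case ratio between the expected output size and a dataset-specific benchmark, and \cite{DJR26} bounds the mass of the omitted partitions. Both objectives differ from ours.

Symmetrizing a mechanism over labels is a familiar step in privacy lower bounds (see, e.g., \cite{RSSS21}). We combine it with de Finetti's theorem \cite{HS55}. The main point is that the mixing variable can be read off from the output on other partitions, so it cannot serve as secret noise. We also use Cram\'er's change of measure (see \cite{DZ98}), a stopping argument in the style of Hoffmann-J{\o}rgensen \cite{HJ74}, and a coupling theorem of Wang and Wang \cite{WW11}. The principle that truncated exponential moments describe the tails of independent sums up to constants appears in \cite{HK97,HMS01}.

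\subsection{Our contributions}

We work in the model of \cite{HM26}: the mechanism receives the vector of per-partition totals and must be private under a norm bound on changes to this vector. We take the universe to be infinite, which is needed (Remark~\ref{rem:finite}). Our bounds do not apply to algorithms that also inspect which user holds which partitions, such as the weighting stages of \cite{GGK20,CCEZ25}.

\paragraph{Reduction to primitives (Section~\ref{sec:reduction}).}
Theorem~\ref{thm:reduction} replaces any mechanism by one that publicly draws a per-partition rule and then applies it independently to all partitions. Every DP guarantee, RDP guarantee and worst-case bound on expected per-partition utility is preserved exactly. The task is arbitrary, as long as a partition has countably many values and finitely many outputs. For pure DP and RDP with a bound of $k$ partitions per user, one fixed rule with an evenly divided budget suffices (Corollary~\ref{cor:exact}).

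\paragraph{The optimal threshold (Section~\ref{sec:threshold}).}
Suppose that neighbors differ by at most one in at most $k$ counts. Fix $\eps$ and $p\in(0,1)$, and let $\delta\to0$ with $\log k=o(\log(1/\delta))$. Theorem~\ref{thm:threshold} shows that $\pi^*$, with the best order, reaches release probability $p$ at $1+o(1)$ times the smallest count possible for any $(\eps,\delta)$-DP mechanism. For constant $k$ this count is $(c_k+o(1))\log(1/\delta)/\eps$, where
\begin{equation}\label{eq:ck}
c_k=\min_{0<a\le1/k}\int_0^1\frac{\mathrm{d}u}{a+(1-ka)u}.
\end{equation}
For example, $c_1=1$, $c_2=2$, $c_3\approx2.75$ and $c_{100}\approx7.46$. One direction raised in \cite{HM26} is to design mechanisms for accounting with privacy loss distributions. In our regime, no change of mechanism or accountant can improve the leading term of the threshold.

\paragraph{The whole release curve and SNAPS (Section~\ref{sec:split}).}
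Theorem~\ref{thm:split} is a non-asymptotic converse to composition. For $\delta$ below an explicit bound, it turns any $(\eps,\delta)$-DP mechanism into a single rule with nearly the same per-partition utility and an approximate RDP budget of about $(\delta/k,\alpha,\eps/k)$. In the regime above, it follows that one $((3+o(1))\eps,(1+o(1))\delta)$-DP instance of $\pi^*$ matches every $(\eps,\delta)$-DP mechanism at every count, up to an additive $o(1)$. For weights with $L^0$ and $L^r$ bounds and fixed $r\ge1$, the same is true of a $((5+o(1))\eps,(3+o(1))\delta)$-DP instance of SNAPS on its grid. We do not claim that the constants $3$ and $5$ are optimal.

\section{Preliminaries}

Logarithms are natural, and $\Ber(p)$ is the Bernoulli distribution with mean $p$.

\subsection{Privacy tools}

For distributions $P,Q$ and an order $\alpha>1$, the hockey stick and R\'enyi divergences are
\[
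\HS_\eps(P\|Q)=\sup_A\,\bigl(P(A)-e^\eps Q(A)\bigr),\qquad
\D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int P^\alpha Q^{1-\alpha}.
\]
Neither increases under post-processing. Both $\HS_\eps$ and $e^{(\alpha-1)\D_\alpha}$ are jointly convex, and $\D_\alpha$ is nondecreasing in $\alpha$ \cite{vEH14}.

\begin{definition}[\cite{DMNS06,Mir17,PS22}]
Let $\D^\delta_\alpha(P\|Q)$ be the infimum of $\D_\alpha(P'\|Q')$ over distributions with $(1-\delta)P'\le P$ and $(1-\delta)Q'\le Q$. A mechanism $M$ is $(\eps,\delta)$-DP if $\HS_\eps(M(X)\|M(X'))\le\delta$ for all neighbors $X,X'$. It is $(\delta,\alpha,\eps)$-RDP if $\D_\alpha^\delta(M(X)\|M(X'))\le\eps$ for all neighbors. We write $(\alpha,\eps)$-RDP when $\delta=0$.
\end{definition}

\begin{proposition}[see \cite{HM26}]\label{prop:compose}
Under composition at a common order $\alpha$, the other two parameters of approximate RDP add. A $(\delta,\alpha,\eps)$-RDP mechanism is $\bigl(\eps+\frac{\log(1/\delta')}{\alpha-1},\,\delta+\delta'\bigr)$-DP for every $\delta'\in(0,1)$.
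\end{proposition}

\subsection{Partition selection}

Let $U$ be a countably infinite universe of partitions, $\cV$ a set of values with a default element $0$, and $\cY$ a finite set of outputs. A dataset is a vector $X\in\cV^U$ with finitely many nonzero entries. A mechanism maps $X$ to a random vector $M(X)\in\cY^U$.

The \emph{pattern} of two datasets $X,X'$ is the multiset of pairs $(X_u,X'_u)$ with $X_u\ne X'_u$. We write it as a pair of tuples $(x,x')$. We assume that the neighboring relation is symmetric and depends only on the pattern, and we call the patterns of neighbors \emph{allowed}. Any combination of bounds on the norms $\|X-X'\|_r$ has this form.

\begin{definition}
A \emph{primitive} $K$ assigns a distribution $K(v)$ on $\cY$ to each $v\in\cV$. The mechanism $M_K$ draws the output of each partition $u$ independently from $K(X_u)$. For a distribution $\nu$ over primitives, the mechanism $M_\nu$ draws $K\sim\nu$, publishes $K$, and runs $M_K$.
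\end{definition}

In partition selection, the values are counts in $\mathbb{Z}_{\ge0}$ or weights in $\mathbb{R}_{\ge0}$, and $\cY=\{0,1\}$ records whether a partition is released. A partition of value $0$ must never be released. We identify a primitive with the function $\pi$ such that $K(v)=\Ber(\pi(v))$.

\begin{definition}
The \emph{guaranteed release curve} of a partition selection mechanism $M$ is
\[
g_M(v)=\inf\{\bbP(M(X)_u=1): X,u\text{ such that }X_u=v\}.
\]
\end{definition}

Call $p,q\in[0,1]$ \emph{$(d,\alpha,\rho)$-close} if $\D^d_\alpha$ between $\Ber(p)$ and $\Ber(q)$ is at most $\rho$ in both directions. Let $L(q)=L(q,\rho,d)$ be the largest $p$ that is close to $q$. The optimal single-partition primitive of \cite{HM26} for $(d,\alpha,\rho)$-RDP is
\[
\pi^*(0)=0,\qquad \pi^*(n)=L(\pi^*(n-1)).
\]
It is shown there that $L$ is nondecreasing in $q$. It is also nondecreasing in $\rho$ and $d$ by definition.

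\begin{lemma}\label{lem:pistar}
Let $0<d<1/2$, $\rho>0$ and $\alpha=1+\lambda>1$.
\begin{enumerate}[(a)]
\item If consecutive terms of a sequence $\sigma$ are $(d,\alpha,\rho)$-close and $\sigma(0)\le\pi^*(s)$, then $\sigma(n)\le\pi^*(s+n)$.
\item The map $L$ raises the log-odds of any $q\in(0,1)$ by at least $\rho$. Moreover, $\pi^*(n)=1$ for $n\ge2+\lceil2\log(1/d)/\rho\rceil$.
\item Let $E=e^{\lambda\rho}-1$. If $d\le x\le1-e^{-\rho}$ and $x<E$, then $\pi^*(n)\ge x$ for all $n\ge1+\alpha\log\frac{\log(E/d)}{\log(E/x)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by induction from the monotonicity of $L$.

For (b), a change of $\rho$ in log-odds changes the probability of each outcome by a factor of at most $e^\rho$. Also $L(q)\ge\min\{1,q+d\}$, since $\D^d_\alpha$ vanishes within total variation distance $d$. So one step reaches $d$, another $\lceil2\log(1/d)/\rho\rceil$ steps reach $1-d$, and one more reaches $1$.

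For (c), let $0<q<x$ and $p=\min\{x,E^{1/\alpha}q^{\lambda/\alpha}\}\ge q$. Then
\[
p^\alpha q^{-\lambda}+(1-p)^\alpha(1-q)^{-\lambda}\le E+1=e^{\lambda\rho}.
\]
In the other direction all likelihood ratios are at most $1/(1-p)\le e^\rho$. Hence $L(q)\ge p$. As long as $\pi^*$ stays below $x$, each step therefore multiplies $\log(E/\pi^*)$ by at most $\lambda/\alpha\le e^{-1/\alpha}$. Since $\pi^*(1)\ge d$, the claim follows.
\end{proof}

\section{Reduction to primitives}\label{sec:reduction}

For a mechanism $M$ and a value $v$, let $\cR_M(v)$ be the closed convex hull of the laws of $M(X)_u$, taken over all $X,u$ with $X_u=v$. Every distribution in $\cR_M(v)$ inherits each worst-case bound on an expectation that $M$ satisfies at $v$. This includes release probabilities, bias, mean squared error, and constraints that hold with probability one. For a pattern $(x,x')$, write
\[
h_K(x,x')=\HS_\eps\Bigl(\bigotimes_iK(x_i)\,\Big\|\,\bigotimes_iK(x'_i)\Bigr).
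\]

\begin{theorem}\label{thm:reduction}
Let $U$ be infinite, $\cV$ countable and $\cY$ finite. For every mechanism $M$ there is a distribution $\nu$ over primitives such that:
\begin{enumerate}[(a)]
\item $\E_{K\sim\nu}K(v)\in\cR_M(v)$ for every $v\in\cV$.
\item Whenever $M$ is $(\eps,\delta)$-DP, so is $M_\nu$. That is, $\E_{K\sim\nu}h_K(x,x')\le\delta$ for every allowed pattern.
\item Whenever $M$ is $(\alpha,\eps)$-RDP, so is $M_\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(Construction)} Fix a distribution $\omega$ on $\cV$ with full support. For each $N$, list $N$ fixed partitions in uniformly random order as $u_1,\dots,u_N$. Independently draw $V_1,\dots,V_N$ i.i.d.\ from $\omega$. Let $X_{u_i}=V_i$, let all other entries of $X$ be $0$, and put $Y_i=M(X)_{u_i}$. The sequence $(V_i,Y_i)_{i\le N}$ is exchangeable.

By a diagonal argument, pass to a subsequence of $N$ along which the probability of every finite initial segment converges. No mass escapes, because the law of the $V_i$ is fixed and $\cY$ is finite. So initial segments converge in total variation, and the limits define an infinite exchangeable sequence $(V_i,Y_i)_{i\ge1}$.

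By de Finetti's theorem, this sequence is conditionally i.i.d.\ given a random distribution on $\cV\times\cY$. That distribution is almost surely the limit of the empirical distributions. Since the $V_i$ are i.i.d.\ from $\omega$, its first marginal is almost surely $\omega$. It therefore has the form $\omega(v)K(v)(y)$ for a random primitive $K$. Let $\nu$ be the law of $K$.

\emph{(Utility)} For finite $N$, the law of $Y_1$ given $V_1=v$ is a mixture of laws of $M(X)_u$ with $X_u=v$. Its limit is $\E K(v)$, which proves (a).

\emph{(Privacy)} Let $(x,x')$ be an allowed pattern of length $n$. Let $P_x$ be the law of
\[
\bigl(Y_1,\dots,Y_n,(V_i,Y_i)_{i>n}\bigr)\quad\text{given}\quad(V_1,\dots,V_n)=x,
\]
and let $P_x^N$ be its analogue for finite $N$. The order of the partitions and the values $V_{n+1},\dots,V_N$ are independent of $V_1,\dots,V_n$. Once they are fixed, the datasets obtained from $x$ and from $x'$ are neighbors. By convexity, $\HS_\eps(P^N_x\|P^N_{x'})\le\delta$.

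In the limit, $P_x(A)\le e^\eps P_{x'}(A)+\delta$ for every event $A$ that depends on finitely many coordinates. Every event can be approximated by such events in the measure $P_x+P_{x'}$, so the inequality holds for all $A$.

Now $K$ is almost surely a function of $(V_i,Y_i)_{i>n}$, and this function is the same for $x$ and $x'$. Also, the probability that $(V_1,\dots,V_n)=x$ given $K$ does not depend on $K$. Thus under $P_x$ we have $K\sim\nu$ and, given $K$, $(Y_1,\dots,Y_n)\sim\bigotimes_iK(x_i)$. The same holds for $x'$. Post-processing to $(K,Y_1,\dots,Y_n)$ gives $\E_\nu h_K(x,x')\le\delta$. The outputs of $M_\nu$ on unchanged partitions can be generated from $K$, so (b) follows.

For (c), convexity gives $\D_\alpha(P^N_x\|P^N_{x'})\le\eps$ in the same way. The bound passes to finite segments of the limit by Fatou's lemma. It passes to the whole sequence by the continuity of $\D_\alpha$ along increasing $\sigma$-algebras \cite{vEH14}. We then post-process as before.
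\end{proof}

For RDP the public seed can be removed at no cost.

\begin{corollary}\label{cor:exact}
In Theorem~\ref{thm:reduction}, suppose that datasets are neighbors exactly when at most $k$ partitions change, each along an edge of a fixed graph on $\cV$. Let $\bar K=\E_\nu K$. Whenever $M$ is $(\alpha,\eps)$-RDP, we have $\D_\alpha(\bar K(v)\|\bar K(v'))\le\eps/k$ on every edge. Hence $M_{\bar K}$ satisfies every RDP and pure DP guarantee of $M$.
\end{corollary}

\begin{proof}
Let $Z=e^{(\alpha-1)\D_\alpha(K(v)\|K(v'))}$. Part (c), applied to $k$ copies of $(v,v')$, says that $\E Z^k\le e^{(\alpha-1)\eps}$. By joint convexity and Jensen's inequality,
\[
e^{(\alpha-1)\D_\alpha(\bar K(v)\|\bar K(v'))}\le\E Z\le e^{(\alpha-1)\eps/k}.
\]
Pure DP follows by letting $\alpha\to\infty$.
\end{proof}

For approximate DP the seed does matter. Publishing the whole support with probability $\delta$ gives $g_M(1)=\delta$, while a single primitive must have $1-(1-\pi(1))^k\le\delta$. However, the seed can be fixed cheaply when only a few patterns are of interest.

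\begin{lemma}\label{lem:seed}
Let $M$ be $(\eps,\delta)$-DP and let $\nu$ be as in Theorem~\ref{thm:reduction}. Given at most $J$ allowed patterns and $\gamma\in(0,1)$, let $G$ be the set of primitives with $h_K\le J\delta/\gamma$ on all of them. Then $\nu(G)\ge1-\gamma$. If $M$ is a partition selection mechanism with $g_M(T)\ge p>\gamma$, then some $\pi\in G$ has $\pi(0)=0$ and $\pi(T)\ge p-\gamma$.
\end{lemma}

\begin{proof}
The first claim is Markov's inequality and a union bound. For the second, Theorem~\ref{thm:reduction}(a) gives $\pi(0)=0$ almost surely and $\E[\pi(T)\mathbf{1}_G]\ge p-\gamma$.
\end{proof}

\section{The optimal threshold}\label{sec:threshold}

In this section the values are counts, and $X,X'$ are neighbors if $\|X-X'\|_0\le k$ and $\|X-X'\|_\infty\le1$. Fix $\eps>0$ and $p\in(0,1)$, and write $\ell=\log(2/\delta)$.

Let $T^*$ be the least $n$ for which some $(\eps,\delta)$-DP partition selection mechanism has $g_M(n)\ge p$. Call a pair of positive numbers $(\lambda,\rho)$ \emph{admissible} if
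\[
k\rho+\ell/\lambda\le\eps.
\]
By Proposition~\ref{prop:compose}, the primitive $\pi^*$ for $(\delta/(2k),1+\lambda,\rho)$-RDP then gives an $(\eps,\delta)$-DP mechanism. Let $\TR$ be the least $n$ such that $\pi^*(n)\ge p$ for some admissible pair. Lemma~\ref{lem:pistar}(b) with $\rho=\eps/(2k)$ gives
\begin{equation}\label{eq:crude}
T^*\le\TR=O(k\log(k/\delta)).
\end{equation}

\begin{theorem}\label{thm:threshold}
Let $U$ be infinite, fix $\eps>0$ and $p\in(0,1)$, and let $\delta\to0$.
\begin{enumerate}[(a)]
\item If $k$ is constant, then $T^*$ and $\TR$ both equal $(c_k+o(1))\log(1/\delta)/\eps$, with $c_k$ as in \eqref{eq:ck}.
\item If $k=k(\delta)$ satisfies $\log k=o(\log(1/\delta))$, then $\TR=(1+o(1))\,T^*$.
\end{enumerate}
\end{theorem}

\subsection{A constant number of partitions}

For the lower bound we place a user's $k$ partitions at different counts, chosen so that the probability of releasing all of them is still somewhat larger than $\delta$. The following theorem supplies the right distribution over such choices.

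\begin{proposition}[Wang and Wang \cite{WW11}]\label{prop:mix}
Let $k\ge2$ and let $f$ be a nonincreasing probability density on $[0,1]$ with mean $1/k$. There are random variables $u_1,\dots,u_k$, each with density $f$, such that $u_1+\dots+u_k=1$ almost surely.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Write $w_a(u)=a+(1-ka)u$ and $I(a)=\int_0^1w_a(u)^{-1}\,\mathrm{d}u$.

\emph{(Upper bound)} Fix $0<a<1/k$. The pair $\lambda=\ell/((1-ka)\eps)$, $\rho=a\eps$ is admissible. Apply Lemma~\ref{lem:pistar}(c) with the constant $x=1-e^{-\rho}$. Here $\log E=\frac{a\ell}{1-ka}+o(1)$ and $\log(1/d)=\ell+O(1)$. So $\pi^*$ reaches $x$ within
\[
(1+o(1))\,\frac{\ell}{(1-ka)\eps}\log\Bigl(1+\frac{1-ka}{a}\Bigr)=(I(a)+o(1))\,\frac{\ell}{\eps}
\]
steps. By Lemma~\ref{lem:pistar}(b), it reaches $p$ after $O(1)$ further steps. Since $I$ is continuous on $(0,1/k]$, we get $\TR\le(c_k+o(1))\ell/\eps$.

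\emph{(Lower bound)} Let $T=T^*=O(\ell)$. Apply Lemma~\ref{lem:seed} with $\gamma=p/2$ to the at most $T^k$ patterns that lower $k$ counts in $\{1,\dots,T\}$ by one. Consider the event that all $k$ partitions are released. We obtain a primitive with $\pi(0)=0$ and $\pi(T)\ge p/2$ such that
\begin{equation}\label{eq:all}
\prod_{i=1}^k\pi(n_i)\le e^\eps\prod_{i=1}^k\pi(n_i-1)+\ell^{O(1)}e^{-\ell}
\qquad\text{for all }n_1,\dots,n_k\in\{1,\dots,T\}.
\end{equation}

Let $\ell'=\ell-\sqrt\ell$. For $u\in[0,1]$, let $n(u)\in\{1,\dots,T\}$ be the first $n$ with $\pi(n)\ge\frac p2e^{-u\ell'}$, and set
\[
s(u)=\log\frac{\pi(n(u))}{\pi(n(u)-1)}\in(0,\infty].
\]
Suppose that $u_1+\dots+u_k\le1$ and take $n_i=n(u_i)$. The left side of \eqref{eq:all} is at least $(p/2)^ke^{-\ell'}$, so the additive term is negligible in comparison. Hence there is $\eps'=\eps+o(1)$ such that
\begin{equation}\label{eq:slopes}
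u_1+\dots+u_k\le1\quad\Longrightarrow\quad s(u_1)+\dots+s(u_k)\le\eps'.
\end{equation}
In particular, $s$ is finite.

If $n(u)=n$, then $\pi(n-1)<\frac p2e^{-u\ell'}\le\pi(n)$. This confines $u$ to an interval of length $s(u)/\ell'$. Each $n$ thus contributes at most $1/\ell'$ to the integral of $1/s$, and
\begin{equation}\label{eq:time}
\int_0^1\frac{\mathrm{d}u}{s(u)}\le\frac{T}{\ell'}.
\end{equation}
For $k=1$, \eqref{eq:slopes} and \eqref{eq:time} give $T\ge\ell'/\eps'$, which is the claim since $c_1=1$.

For $k\ge2$, consider the nonincreasing density $f=w_a^{-2}/Z$ on $[0,1]$, where $Z$ is the normalizing constant. Its mean is $1/2$ at $a=1/k$ and tends to $0$ as $a\to0$. Choose $a$ so that the mean is $1/k$. Then $I(a)=Z\int w_af=Z/k$. Taking expectations in \eqref{eq:slopes} under the coupling of Proposition~\ref{prop:mix} gives $\int sf\le\eps'/k$. By Cauchy--Schwarz and \eqref{eq:time},
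\[
\frac{I(a)}{k}=\frac{I(a)^2}{Z}=\Bigl(\int\sqrt f\Bigr)^2\le\int sf\cdot\int\frac1s\le\frac{\eps'}{k}\cdot\frac{T}{\ell'}.
\]
Therefore $T\ge I(a)\ell'/\eps'\ge(c_k-o(1))\ell/\eps$.
\end{proof}

\subsection{A growing number of partitions}

For large $k$, most steps of a private primitive must be small. We first show that a single R\'enyi order then accounts for all of them almost exactly.

\begin{lemma}\label{lem:order}
Let $0<\eta\le1/2$, $0<y\le\eta^2\eps/8$ and $C=2/(1-e^{-\eta\eps})$. Let $\cP$ be a finite family of pairs $(P,Q)$ of positive distributions on finite sets, with $|\log(P/Q)|\le y$. Suppose that $\HS_\eps\le h$ for every product of at most $k$ pairs that uses at most two distinct members of $\cP$. If $0<Ch<e^{-2(1+3\eta)\eps/y}$, then there is $\lambda>0$ with
\[
k\max_{(P,Q)\in\cP}\D_{1+\lambda}(P\|Q)+\frac1\lambda\log\frac1{Ch}\le(1+3\eta)\eps.
\]
\end{lemma}

\begin{proof}
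For a pair $(P,Q)$, let $Z=\log(P/Q)$ and $m(\lambda)=\E_Pe^{\lambda Z}\ge1$. The derivative of the convex function $\log m$ is the mean of $Z$ under the tilted distribution $Pe^{\lambda Z}/m(\lambda)$. Put $\Lambda(\lambda)=k\max_\cP\log m(\lambda)$ and $\mu=(1+2\eta)\eps$. We must find $\lambda$ with
\begin{equation}\label{eq:goal}
\Lambda(\lambda)-(1+3\eta)\eps\lambda\le\log(Ch).
\end{equation}

Consider the convex function $\Lambda(\lambda)-\mu\lambda$ on $[2/y,\infty)$. If it has no minimizer, it is nonincreasing, and \eqref{eq:goal} holds for large $\lambda$. Otherwise let $\lambda$ be a minimizer. The right derivative is nonnegative, so some pair attaining the maximum in $\Lambda(\lambda)$ has tilted mean at least $\mu/k$. If $\lambda>2/y$, the left derivative gives a second maximizing pair, possibly the same one, with tilted mean at most $\mu/k$. If $\lambda=2/y$, take instead a second pair with $P=Q$, whose tilted mean is $0$.

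Mix these two pairs on the disjoint union of their sample spaces, using the same weights in both distributions. Choose the weights so that the resulting pair $(P,Q)$ has tilted mean exactly $\mu/k$. By convexity, $\HS_\eps(P^{\otimes k}\|Q^{\otimes k})\le h$. If $\lambda>2/y$, this pair also has $m(\lambda)^k=e^{\Lambda(\lambda)}$.

Write $\tilde\E$ for its tilted expectation, so that $\tilde\E e^{-\lambda Z}=1/m(\lambda)\le1$. The function $(e^{-t}-1+t)/t^2$ is decreasing on $\mathbb{R}$. Since $Z\le y$ and $\lambda y\ge2$,
\[
\lambda\,\tilde\E Z\ \ge\ \tilde\E\bigl[e^{-\lambda Z}-1+\lambda Z\bigr]\ \ge\ \frac{e^{-\lambda y}-1+\lambda y}{y^2}\,\tilde\E Z^2\ \ge\ \frac{\lambda}{2y}\,\tilde\E Z^2.
\]
The sum $S$ of $k$ independent copies of $Z$ thus has tilted mean $\mu$ and tilted variance at most $2y\mu\le\eta^2\eps^2/2$. By Chebyshev's inequality, the event $A=\{|S-\mu|\le\eta\eps\}$ has tilted probability at least $1/2$. On $A$ we have $(1+\eta)\eps\le S\le(1+3\eta)\eps$, and so
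\[
h\ \ge\ (1-e^{-\eta\eps})P^{\otimes k}(A)\ \ge\ C^{-1}m(\lambda)^ke^{-(1+3\eta)\eps\lambda}.
\]
For $\lambda=2/y$ this contradicts the assumption on $h$. For $\lambda>2/y$ it is \eqref{eq:goal}.
\end{proof}

The next lemma is a form of amplification by subsampling. It lets us exchange a small excess in $\eps$ for a small increase in the threshold.

\begin{lemma}\label{lem:thin}
Let $b>1$, $c=b^{-2}$ and $\lambda>0$. Let $P,Q$ be positive distributions on a finite set with $P\le bQ$, and put $P_c=cP+(1-c)Q$. Then
\[
\D_{1+b\lambda}(P_c\|Q)\le\tfrac1b\D_{1+\lambda}(P\|Q),\qquad
\D_{1+b\lambda}(Q\|P_c)\le\tfrac1b\D_{1+\lambda}(Q\|P).
\]
\end{lemma}

\begin{proof}
Let $x=P/Q-1\in(-1,b-1]$, so that $\E_Qx=0$, and let $F_\beta(x)=(1+x)^\beta-1-\beta x$. The two claims follow by taking $\E_Q$ in the inequality $F_{\beta'}(cx)\le F_\beta(x)$, for $(\beta,\beta')=(1+\lambda,1+b\lambda)$ and $(-\lambda,-b\lambda)$ respectively.

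To prove this inequality, note first that $b\,|\log(1+cx)|\le|\log(1+x)|$. For $x<0$ this follows from the concavity of $\log$. For $x\ge0$ we have $b\log(1+cx)\le x/b\le x/(1+x)\le\log(1+x)$.

Both sides of the inequality vanish at $0$. Their derivatives in $x$ are
\[
c\beta'\bigl(e^{(\beta'-1)\log(1+cx)}-1\bigr)\qquad\text{and}\qquad\beta\bigl(e^{(\beta-1)\log(1+x)}-1\bigr).
\]
Both derivatives have the sign of $x$, and the two exponents have the same sign. Since $|\beta'|\le b|\beta|$ and $|\beta'-1|\le b|\beta-1|$, the first derivative is at most the second in absolute value. Integrating from $0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
By part (a) and passing to subsequences, we may assume that $k\to\infty$. Let $T=T^*$. The threshold $T^*$ is nondecreasing in $k$, and $c_k\ge\int_0^1(1/k+u)^{-1}\mathrm{d}u=\log(k+1)$. So part (a) gives $T/\ell\to\infty$. By \eqref{eq:crude}, $T=\delta^{-o(1)}$.

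Fix $\eta\in(0,1/12)$ and let $b=1+8\eta$. Fix an integer $j\ge1/\eta$ so large that $y=2\eps/j$ satisfies $y\le\eta^2\eps/8$ and $e^y\le b$. Put $\gamma=\delta^{1/(2j)}$. Below, $\delta$ is sufficiently small and implied constants may depend on $\eta$.

\emph{(A primitive with small steps)} Consider the patterns of length at most $k$ that use at most two distinct pairs $(n,n\pm1)$ with entries in $\{0,\dots,T\}$. There are at most $(2T)^2(k+1)^2=\delta^{-o(1)}$ of them. Lemma~\ref{lem:seed} gives a primitive with $h_K\le\delta^{1-\eta}$ on all of them. Flip its output with probability $\gamma$, which preserves these bounds. The resulting function $\pi$ takes values in $[\gamma,1-\gamma]$, with $\pi(0)=\gamma$ and $\pi(T)\ge p-2\gamma$.

Let $\cP$ consist of the pairs $(\Ber(\pi(n)),\Ber(\pi(n')))$ with $n,n'\in\{0,\dots,T\}$ and $|n-n'|=1$. For $(P,Q)\in\cP$ and an outcome $z$, the pattern with $j\le k$ copies gives
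\[
\delta^{1/2}\le P(z)^j\le e^\eps Q(z)^j+\delta^{1-\eta}.
\]
Hence $(P(z)/Q(z))^j\le e^{2\eps}$. As $\cP$ is closed under swapping, $|\log(P/Q)|\le y$.

\emph{(Choosing the order)} Apply Lemma~\ref{lem:order} with $h=\delta^{1-\eta}$, for which $\log(1/(Ch))\ge(1-2\eta)\ell$. We get $\lambda$ and $\rho$ such that $\D_{1+\lambda}\le\rho$ on $\cP$ and
\[
k\rho+\ell/\lambda\le\frac{1+3\eta}{1-2\eta}\,\eps\le(1+6\eta)\eps.
\]
Replace $\lambda$ by $\min\{\lambda,\ell/(\eta\eps)\}$ and $\rho$ by $\rho+\eta\eps/k$. The divergence bound still holds, and now $k\rho+\ell/\lambda\le b\eps$. So $(b\lambda,\rho/b)$ is admissible, with $\lambda=\Theta(\ell)$ and $\rho=\Theta(1/k)$. Let $\pi^*$ be the corresponding primitive.

\emph{(Comparison with $\pi^*$)} Apply Lemma~\ref{lem:pistar}(c) with $x=\gamma$. Its hypotheses hold because $E\ge\rho/b=\delta^{o(1)}$, and the ratio of logarithms in it is at most $2j+o(1)$. Hence $\pi^*(s)\ge\gamma$ for some $s=O(\ell)$.

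Let $B_n$ be binomial with parameters $n$ and $c=b^{-2}$, and define $\sigma(n)=\E\,\pi(\min\{B_n,T\})$. Conditioning on $B_n$ expresses $(\Ber(\sigma(n+1)),\Ber(\sigma(n)))$ as a mixture of pairs $(P_c,Q)$, where $(P,Q)\in\cP$ or $P=Q$. By Lemma~\ref{lem:thin} and joint convexity, consecutive terms of $\sigma$ are $(0,1+b\lambda,\rho/b)$-close. Since $\sigma(0)=\gamma$, Lemma~\ref{lem:pistar}(a) gives $\pi^*(s+n)\ge\sigma(n)$.

For $n=\lceil b^3T\rceil$ we have $\E B_n\ge bT$. A Chernoff bound gives $\bbP(B_n<T)\le e^{-\Omega(T)}\le\gamma$, and so $\pi^*(s+n)\ge p-3\gamma$. The next step raises the log-odds by at least $\rho/b$. Since $\gamma=o(\rho)$, it reaches $p$. Thus
\[
\TR\le b^3T+O(\ell)=(b^3+o(1))\,T.
\]
As $\eta$ was arbitrary, the theorem follows.
\end{proof}

\begin{remark}\label{rem:finite}
Theorem~\ref{thm:threshold} fails on a fixed finite universe with $|U|\ge k\ge2$. Add noise with density proportional to $e^{-\eps\|z\|_\infty}$, which is $\eps$-DP \cite{HT10,SU16}. The norm of the noise has a Gamma distribution, so it exceeds some $\tau=(1+o(1))\ell/\eps$ with probability at most $\delta/(1+e^\eps)$. Releasing the nonempty partitions whose noisy count exceeds $\tau$ is then $(\eps,\delta)$-DP. Its threshold is $\tau+O(1)$, although $c_k>1$.
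\end{remark}

\section{The whole release curve and the SNAPS mechanism}\label{sec:split}

Theorem~\ref{thm:threshold} is asymptotic, and its order $\alpha$ is tuned to $k$ and $p$. Here we give an explicit condition under which one order works for all competitors and all step sizes. This is what the weighted problem needs, since a user may change a few weights by a lot or many weights by a little. We start with a single pair of distributions.

\begin{lemma}\label{lem:root}
Let $\eps>0$, $0<\eta\le1/4$ and $\alpha\ge2$. Let $P,Q$ be distributions on a finite set with
\[
h:=\HS_\eps(P^{\otimes k}\|Q^{\otimes k})\le\frac{\eta^2}{12}\,e^{-2(\alpha-1)(\eps+\eta)}.
\]
Write $\min\{P,e^{\eps+\eta}Q\}=(1-d)P'$, where $P'$ is a distribution. Then $d\le(1+\eta)h/k$ and $\D_\alpha(P'\|Q)\le(\eps+2\eta)/k$.
\end{lemma}

\begin{proof}
Let $\lambda=\alpha-1$, $y=\eps+\eta$, $s=1-e^{-\eta}\ge\eta/2$ and $\beta=h/s$. Then $\beta e^{2\lambda y}\le\eta/6$, and in particular $\beta\le s/2$.

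\emph{(The removed mass)} Let $B=\{P>e^yQ\}$, $p=P(B)$ and $q=Q(B)$, so that $d=p-e^yq\ge0$. We show by induction that $jp\le2\beta$ for $0\le j\le k$. Suppose that $(j-1)p\le2\beta$. The event that one of the first $j$ samples lies in $B$ gives
\[
h\ \ge\ jp-\tbinom j2p^2-e^\eps jq\ \ge\ (1-\beta)jp-(1-s)je^yq.
\]
The right side is at least $(s-\beta)jp\ge sjp/2$, which completes the induction. For $j=k$ it is also at least $(1-\beta)kd$. Hence $kd\le(1+\eta)h$.

\emph{(The R\'enyi divergence)} Let $\tilde P=(1-d)P'$. On its support put $Z=\log(\tilde P/Q)\le y$, and let $m=\sum\tilde Pe^{\lambda Z}$. Let $W$ be the set of words over this support, of length at most $k$, whose running sum of $Z$ first exceeds $y$ at the last letter. No word in $W$ is a prefix of another, and each has sum at most $2y$.

Let $\mu$ be the total product weight of $W$ under $\tilde P$. The event that a sample begins with a word in $W$ has probability at least $\mu$ under $P^{\otimes k}$, and at most $e^{-y}\mu$ under $Q^{\otimes k}$. So $s\mu\le h$, that is, $\mu\le\beta$.

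Expand $m^k$ as a sum over words of length $k$, and separate the words that have a prefix in $W$. If $m\ge1$, this gives
\[
m^k\le e^{\lambda y}+\mu e^{2\lambda y}m^k\le e^{\lambda y}+\tfrac\eta6m^k.
\]
Thus $k\log m\le\lambda y+\eta/3$, which is also true if $m<1$. Using $\lambda\ge1$,
\[
k\,\D_\alpha(P'\|Q)=\frac{k\log m}{\lambda}+\frac{\alpha k}{\lambda}\log\frac1{1-d}\le y+\frac\eta3+4kd\le\eps+2\eta.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:split}
In the setting of Theorem~\ref{thm:reduction}, let $M$ be $(\eps,\delta)$-DP. Fix a list of at most $J$ triples $(v,v',k)$, each such that $k$ copies of $(v,v')$ form an allowed pattern. Suppose that $0<\eta\le1/4$, $\alpha\ge2$ and
\begin{equation}\label{eq:cond}
\delta\le\frac{\eta^3}{12J}\,e^{-2(\alpha-1)(\eps+\eta)}.
\end{equation}
Put $\eps'=\eps+2\eta$ and $\delta'=(1+3\eta)\delta$. There is a primitive $\bar K$ such that:
\begin{enumerate}[(a)]
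\item For every $v$, some $R\in\cR_M(v)$ satisfies $(1-\eta)\bar K(v)\le R$.
\item For every triple on the list, $\D_\alpha^{\delta'/k}(\bar K(v)\|\bar K(v'))\le\eps'/k$.
\end{enumerate}
\end{theorem}

By (a), the primitive keeps every per-partition constraint that $M$ meets with probability one. Its expected value of any nonnegative loss is at most $1/(1-\eta)$ times the worst case for $M$.

\begin{proof}
Take $G$ from Lemma~\ref{lem:seed} with $\gamma=\eta$. Write $\E_G$ for expectation under $\nu$ conditioned on $G$, and let $\bar K=\E_GK$. Part (a) holds with $R=\E_\nu K(v)$.

Fix a triple. By \eqref{eq:cond}, Lemma~\ref{lem:root} applies to $(K(v),K(v'))$ for each $K\in G$, and yields $d_K$ and $P'_K$. Theorem~\ref{thm:reduction}(b) gives
\[
d:=\E_Gd_K\le\frac{(1+\eta)\delta}{(1-\eta)k}\le\frac{\delta'}{k}.
\]
Define distributions $P',Q'$ by
\[
(1-d)P'=\E_G[(1-d_K)P'_K]\le\bar K(v),\qquad(1-d)Q'=\E_G[(1-d_K)K(v')]\le\bar K(v').
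\]
These two mixtures use the same weights, so $\D_\alpha(P'\|Q')\le\eps'/k$ by joint convexity.
\end{proof}

We now apply this to partition selection. Given $k$ and $\eps',\delta'$ as above, let $\pi^*$ be the primitive for $(\delta'/k,\alpha,\eps'/k)$-RDP. By Lemma~\ref{lem:pistar}(b), $\pi^*(n)=1$ for $n\ge n_0:=2+\lceil(2k/\eps)\log(k/\delta)\rceil$.

In the weighted problem, $X,X'$ are neighbors if $\|X-X'\|_0\le k$ and $\|X-X'\|_r\le1$, where $1\le r<\infty$. Let $N=\lceil2rk\rceil$ and $\theta_i=1/k+2((i-1)/N)^r$. Define $\psi(0)=0$ and
\[
\psi(n)=\min_{1\le i\le\min\{n,N\}}L\bigl(\psi(n-i),\,\theta_i\eps',\,\theta_i\delta'\bigr).
\]
Then $\phi_r(w)=\psi(\lfloor Nw\rfloor)$ is the SNAPS primitive with grid width $1/N$ and parameters $\eps_0=\eps'/k$, $\delta_0=\delta'/k$, $\eps_1=2\eps'$, $\delta_1=2\delta'$. The privacy theorem for SNAPS \cite{HM26} states that $M_{\phi_r}$ is $(k\delta_0+\delta_1,\alpha,k\eps_0+\eps_1)$-RDP.

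\begin{corollary}\label{cor:curve}
Let $U$ be infinite, $\eps,\delta>0$, $0<\eta\le1/4$ and $\alpha\ge2$.
\begin{enumerate}[(a)]
\item For counts with the neighbors of Section~\ref{sec:threshold}, assume \eqref{eq:cond} with $J=2n_0$. Then $M_{\pi^*}$ is $(\delta',\alpha,\eps')$-RDP, and every $(\eps,\delta)$-DP partition selection mechanism satisfies $g_M(n)\le\pi^*(n)+\eta$ for all $n$.
\item For weights, assume \eqref{eq:cond} with $J=(Nn_0+1)^2$. Then $M_{\phi_r}$ is $(3\delta',\alpha,3\eps')$-RDP, and every $(\eps,\delta)$-DP partition selection mechanism satisfies $g_M(w)\le\phi_r(w)+\eta$ for all multiples $w$ of $1/N$.
\end{enumerate}
\end{corollary}

\begin{proof}
The privacy claims follow from composition and from the theorem just quoted. For partition selection, Theorem~\ref{thm:split}(a) gives a primitive $\pi$ with $\pi(0)=0$ and $(1-\eta)(1-\pi(v))\le1-g_M(v)$. Hence $g_M\le\pi+\eta$, and it remains to bound $\pi$.

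For (a), list the triples $(n,n',k)$ with $n,n'\in\{0,\dots,n_0\}$ and $|n-n'|=1$. Lemma~\ref{lem:pistar}(a) gives $\pi\le\pi^*$ up to $n_0$, and $\pi^*=1$ from there on.

For (b), restrict $M$ to weights that are multiples of $1/N$. A change of size $i/N\le1$ can be made in $k_i=\min\{k,\lfloor(N/i)^r\rfloor\}$ partitions at once. Since $(i/N)^r\le((i-1)/N)^r+r/N$,
\[
1/k_i\le\max\{1/k,\,2(i/N)^r\}\le\theta_i.
\]
List every ordered pair of grid points in $[0,n_0]$ at distance $i/N\le1$, with multiplicity $k_i$. For $n\le Nn_0$, Theorem~\ref{thm:split}(b) then gives
\[
\pi(n/N)\le L\bigl(\pi((n-i)/N),\,\theta_i\eps',\,\theta_i\delta'\bigr)\qquad\text{for }1\le i\le\min\{n,N\}.
\]
By induction, $\pi(n/N)\le\psi(n)$ in this range. Finally, $\theta_i\ge1/k$, so a second induction gives $\psi(n)\ge\pi^*(\lceil n/N\rceil)$. Thus $\psi(n)=1$ for $n\ge Nn_0$.
\end{proof}

To obtain the bounds stated in the introduction, fix $\eps$ and $r$ and let $\delta\to0$ with $\log k=o(\log(1/\delta))$. Then $J=\delta^{-o(1)}$. With $\eta=1/\log(1/\delta)$, condition \eqref{eq:cond} permits $\alpha-1=(1-o(1))\log(1/\delta)/(2\eps)$. Apply Proposition~\ref{prop:compose}, spending $\eta\delta$ on the conversion. The mechanism $M_{\pi^*}$ is then $((3+o(1))\eps,(1+o(1))\delta)$-DP, and SNAPS is $((5+o(1))\eps,(3+o(1))\delta)$-DP.

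\section{Conclusion}

Over an infinite universe, a mechanism that works from per-partition totals gains nothing in worst-case per-partition utility from correlations beyond a public seed. For partition selection with small $\delta$ and $\log k=o(\log(1/\delta))$, composing the R\'enyi primitive gives the optimal threshold to first order. Several questions remain open.

\begin{itemize}
\item \textbf{Practical parameters.} Theorem~\ref{thm:threshold} does not control lower-order terms, so tighter accounting may still help at values such as $\delta=10^{-5}$. Theorem~\ref{thm:reduction} reduces the exact problem to a linear optimization over distributions of primitives. Can it be solved efficiently?
\item \textbf{Finite universes.} By Remark~\ref{rem:finite}, the leading constant is smaller on a fixed finite universe. How does it approach $c_k$ as $|U|$ grows with $1/\delta$?
\item \textbf{Simultaneous optimality.} What is the smallest factor in $\eps$ that allows one mechanism to dominate all guaranteed release curves, as in Corollary~\ref{cor:curve}?
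\end{itemize}

\begin{thebibliography}{DVGM22}
\small

\bibitem[CCEZ25]{CCEZ25} J.~Y. Chen, V.~Cohen-Addad, A.~Epasto, and M.~Zadimoghaddam. Scalable private partition selection via adaptive weighting. In \emph{ICML}, 2025.

\bibitem[DJR26]{DJR26} T.~Dick, M.~Joseph, and V.~Raman. Missing mass for differentially private domain discovery. arXiv:2603.14016, 2026.

\bibitem[DK20]{DK20} Y.~Dagan and G.~Kur. A bounded-noise mechanism for differential privacy. arXiv:2012.03817, 2020.

\bibitem[DKK+25]{DKK25} T.~Dick, H.~Kaplan, A.~Kulesza, U.~Stemmer, Z.~Sun, and A.~T. Suresh. Private set union with multiple contributions. In \emph{NeurIPS}, 2025.

\bibitem[DMNS06]{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[DVGM22]{DVGM22} D.~Desfontaines, J.~Voss, B.~Gipson, and C.~Mandayam. Differentially private partition selection. \emph{PoPETs}, 2022(1):339--352.

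\bibitem[DZ98]{DZ98} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, 2nd edition, 1998.

\bibitem[GGK+20]{GGK20} S.~Gopi, P.~Gulhane, J.~Kulkarni, J.~H. Shen, M.~Shokouhi, and S.~Yekhanin. Differentially private set union. In \emph{ICML}, 2020.

\bibitem[HJ74]{HJ74} J.~Hoffmann-J{\o}rgensen. Sums of independent Banach space valued random variables. \emph{Studia Math.}, 52, 1974.

\bibitem[HK97]{HK97} M.~G. Hahn and M.~J. Klass. Approximation of partial sums of arbitrary i.i.d.\ random variables and the precision of the usual exponential upper bound. \emph{Ann. Probab.}, 25, 1997.

\bibitem[HM26]{HM26} C.~Harrison and P.~Manurangsi. Optimal partition selection with R\'enyi differential privacy. arXiv:2603.09167, 2026.

\bibitem[HMS01]{HMS01} P.~Hitczenko and S.~Montgomery-Smith. Measuring the magnitude of sums of independent random variables. \emph{Ann. Probab.}, 29, 2001.

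\bibitem[HS55]{HS55} E.~Hewitt and L.~J. Savage. Symmetric measures on Cartesian products. \emph{Trans. Amer. Math. Soc.}, 80, 1955.

\bibitem[HT10]{HT10} M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.

\bibitem[KKMN09]{KKMN09} A.~Korolova, K.~Kenthapadi, N.~Mishra, and A.~Ntoulas. Releasing search queries and clicks privately. In \emph{WWW}, 2009.

\bibitem[Mir17]{Mir17} I.~Mironov. R\'enyi differential privacy. In \emph{CSF}, 2017.

\bibitem[PS22]{PS22} N.~Papernot and T.~Steinke. Hyperparameter tuning with Renyi differential privacy. In \emph{ICLR}, 2022.

\bibitem[RSSS21]{RSSS21} S.~Raskhodnikova, S.~Sivakumar, A.~Smith, and M.~Swanberg. Differentially private sampling from distributions. In \emph{NeurIPS}, 2021.

\bibitem[SU16]{SU16} T.~Steinke and J.~Ullman. Between pure and approximate differential privacy. \emph{J. Priv. Confidentiality}, 7(2), 2016.

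\bibitem[vEH14]{vEH14} T.~van Erven and P.~Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inf. Theory}, 60(7):3797--3820, 2014.

\bibitem[WW11]{WW11} B.~Wang and R.~Wang. The complete mixability and convex minimization problems with monotone marginal distributions. \emph{J. Multivariate Anal.}, 102(10):1344--1360, 2011.

\end{thebibliography}

\end{document}
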